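\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[rmargin=2.5cm,lmargin=2.5cm,tmargin=3cm]{geometry}
\usepackage{lmodern}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\NSC}{\ensuremath{\mathrm{NSC}^2}}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\title{A note on the complexity of minimum-latency picker routing with a fixed number of aisles and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The Latency Picker Routing Problem (LPRP) asks for a route through a warehouse that minimizes the sum of the times at which the items are picked. It is the traveling repairman problem on a parallel-aisle layout. The problem is polynomial with one aisle, but to our knowledge its complexity was unknown even with two aisles when the number of blocks is unbounded. We settle it for every fixed number $A\ge 2$ of aisles, when all numbers are written in unary. The problem is complete for \NSC, the class of problems solvable nondeterministically in polynomial time and log-squared space. It can therefore be solved exactly in quasi-polynomial time, but not in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. Hardness holds in conventional layouts with one item per location. With unary data, the same classification follows for the rectilinear traveling repairman problem on $A$ vertical lines, and for picker routing in $A$ aisles with load-dependent costs.
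\end{abstract}

\section{Introduction}

The Picker Routing Problem (PRP) asks for a shortest tour through given locations of a warehouse. Its complexity depends on the shape of the layout. \cite{prunet} proved that it is strongly NP-hard in conventional multi-block warehouses, and deduced the same for planning problems that contain it. Their reduction lets both the number of aisles and the number of blocks grow. As soon as one of the two is fixed, the PRP is solved in polynomial time by the dynamic programming approach of \cite{ratliff}, as extended by \cite{cambazard}.

It is natural to ask whether this division between hard wide layouts and easy narrow layouts persists for other objectives. In this note we consider the total \emph{latency}, that is, the sum of the times at which the items are picked. Read backwards, this objective is also the total distance over which the items are carried. We call the resulting problem the Latency Picker Routing Problem (LPRP). Outside warehousing it is known as the Traveling Repairman Problem (TRP), or minimum latency problem.

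The TRP on one line has been known to be polynomial since the work of \cite{afrati}. For two parallel lines, we know of neither a polynomial algorithm nor a hardness proof. We show that, for unary data, the usual alternative between polynomial and NP-hard problems fails here under standard assumptions. For every fixed number $A\ge2$ of aisles, the LPRP is complete for the class \NSC, whose problems all have quasi-polynomial algorithms. The completeness result itself is unconditional. It comes from two matching facts: an optimal route passes each intersection only a logarithmic number of times, and logarithmically many passes through two aisles can simulate a general computation.

Section~\ref{sec:definition} states the problem and Section~\ref{sec:literature} discusses earlier work. The classification is proved in Section~\ref{sec:complexity} and transferred to other problems in Section~\ref{sec:additional}. Section~\ref{sec:conclusion} lists what remains open.

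\section{Problem definition}\label{sec:definition}

A warehouse has $A$ vertical \emph{aisles} at distinct integer abscissae and $K+1$ horizontal \emph{cross aisles} at distinct integer heights. Together they form a rectangular grid, whose vertices are called \emph{intersections}. Two consecutive cross aisles delimit a \emph{block}, and the part of an aisle within a block is a \emph{subaisle}. A \emph{location} is a point of an aisle with integer height, and the \emph{depot} $v_0$ is an intersection. We write $d(u,v)$ for the shortest walking distance. We write $D$ for the width plus the height of the warehouse, which bounds all distances.

The layout is \emph{conventional} if the aisles are equally spaced, the cross aisles are equally spaced, all subaisles have the same regularly spaced storage positions, and the depot lies on the first cross aisle.

An instance of the LPRP specifies a set $\mathcal V$ of locations and a positive integer \emph{weight} $w_v$, the number of items to pick, for each $v\in\mathcal V$. Let $n=\sum_v w_v$; we assume $n\ge2$. In a sequence $v_1,v_2,\dots$ of all locations of $\mathcal V$, the latency of $v_l$ is $d(v_0,v_1)+\dots+d(v_{l-1},v_l)$. The cost of the sequence is the weighted sum of the latencies, and we want to minimize it. The decision version asks for a sequence of cost at most a given integer.

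Equivalently, the picker follows a walk from the depot at unit speed, and each location of $\mathcal V$ is \emph{served} when it is first visited. The two descriptions have the same optimal cost. We stop an optimal walk at its last service. Such a walk follows shortest paths between consecutive services, so its length is at most $nD$.

The \emph{unary} LPRP is the decision version with all numbers written in unary. This is the version that is relevant to strong NP-hardness.

\section{Previous complexity results}\label{sec:literature}

This section collects the results that are closest to ours and the ideas that we borrow. \cite{bock} survey the variants of the Traveling Salesman Problem (TSP) that arise in warehouses.

\paragraph{Known complexity results for the length objective.}
The PRP is polynomial with one block \citep{ratliff} and with two blocks \citep{roodbergen}. \cite{cambazard} solve the rectilinear TSP on $h$ horizontal lines in time $7^h$ times a polynomial, and \cite{pansart} apply this method to warehouses. The method sweeps the layout and records how the tour crosses the current cut. It can sweep in either direction, so it also covers a fixed number of aisles. The Euclidean TSP on a fixed number of parallel lines is polynomial as well \citep{rote}.

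\paragraph{Complexity results for the TRP.}
The TRP is polynomial on a line \citep{afrati}, on trees of diameter three \citep{blum}, and on trees with a bounded number of leaves \citep{kpy}. It is NP-hard in the plane \citep[see][]{blum} and on edge-weighted trees \citep{sitters02}. Approximation schemes for the plane and for trees were given by \cite{arora} and \cite{sitters21}, and \cite{skachkov} recently gave an efficient scheme for the weighted Euclidean case.

\cite{arora} show that a nearly optimal route can be formed from logarithmically many TSP paths. Our division of a route into phases is in the same spirit, but it has to describe exactly optimal routes. \cite{blum} and \cite{sitters21} give instances on a line whose optimal routes swing back and forth with geometrically growing amplitude. We use such an instance as the skeleton of our reduction. The quadratic functions that appear in the reduction are sums of half-products in the sense of \cite{badics}.

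\paragraph{Complexity classes below NP.}
A language belongs to \NSC\ if some nondeterministic Turing machine accepts it in time $\nu^{O(1)}$ and, simultaneously, work space $O(\log^2\nu)$, where $\nu$ is the input length. Such a language is in NP, and a search of the configuration graph decides it in deterministic time $\nu^{O(\log\nu)}$. Complete problems are obtained by imposing a log-squared bound on the bandwidth or the pathwidth of instances of satisfiability \citep{monien,allender}. No such bound appears in the definition of the LPRP. In this respect our result resembles the completeness of the VC dimension problem for a class of limited nondeterminism \citep{py}. Lemma~\ref{lem:tracks} below uses the standard encoding of a computation by tiles that each hold logarithmically many tape cells \citep[see, e.g.,][]{elberfeld}.

\section{Complexity of the LPRP with a fixed number of aisles}\label{sec:complexity}

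Our main result is the following classification.

\begin{theorem}\label{thm:main}
For every fixed $A\ge2$, the unary LPRP with $A$ aisles is \NSC-complete under logarithmic-space reductions. It remains so in conventional warehouses with $w_v=1$ for all $v\in\mathcal V$.
\end{theorem}

The upper bound holds for any number of aisles and any spacing.

\begin{theorem}\label{thm:algo}
The LPRP can be solved exactly in time $n^{O(A^5\log(nD))}$ times a polynomial in the input length. For every fixed $A$, the unary LPRP with $A$ aisles belongs to \NSC.
\end{theorem}

Lemmas~\ref{lem:phases} and~\ref{lem:visits} describe optimal walks and lead to Theorem~\ref{thm:algo}. Lemmas~\ref{lem:tracks} to~\ref{lem:quadratic} provide the reduction.

\paragraph{Loops and phases.}
Fix an optimal walk and an intersection $x$. Let $\tau_0<\dots<\tau_m$ be the times, before the end of the walk, at which it visits $x$. Let $W_j\ge1$ be the weight served after time $\tau_j$. \emph{Loop} $j$ is the part of the walk between $\tau_{j-1}$ and $\tau_j$. Every loop serves some location, since it could otherwise be deleted. The \emph{radius} of a loop is the largest distance from $x$ to a location that it serves.

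Put $\varepsilon=1/(100A)$ and, for $j\ge1$,
\[
\kappa_j=\min_{0\le l<j}\frac{W_l}{\tau_j-\tau_l}.
\]
Both $W_j$ and $\kappa_j$ are nonincreasing in $j$. A \emph{phase} is the part of the walk between $\tau_j$ and $\tau_{j'}$, where $1\le j\le j'\le m$ and
\begin{equation}\label{eq:phase}
W_{j'}\ge(1-\varepsilon)W_j,\qquad \tau_{j'}-\tau_j\le\varepsilon W_j/\kappa_j .
\end{equation}
The first lemma says that few phases are needed, and that a phase cannot be shortened much by changes near $x$.

\begin{lemma}\label{lem:phases}
\emph{(a)} There are $O(A\log(nD))$ phases that together contain all but $O(A\log(nD))$ of the loops.

\emph{(b)} Suppose that a phase is replaced by a closed walk from $x$ that is shorter by $S$. Suppose that the new walk visits all locations served in the phase, and that those at distance more than $R$ from $x$ are delayed by at most $X$, where $R,X\ge0$. Then
\[
S\le\frac{X+4AR}{50A}.
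\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:phases}.}
(a) Start with $j=1$, take the largest $j'$ that satisfies~\eqref{eq:phase}, and start the next phase at index $j'+1$. Only the first loop and one loop between any two consecutive phases are left out. For each phase except the last, one of the two conditions in~\eqref{eq:phase} fails at $j'+1$.

Consider $5/\varepsilon$ consecutive phases, the first of which starts at index $j$, followed by a phase that starts at $j^*$. We claim that $W_{j^*}\kappa_{j^*}\le W_j\kappa_j/2$. This is clear if $W_{j^*}\le W_j/2$. Otherwise the first condition fails fewer than $1/\varepsilon$ times, so the second fails at least $4/\varepsilon$ times. Each of these failures accounts for a time of at least $\varepsilon W_j/(2\kappa_j)$. Hence $\tau_{j^*}-\tau_j\ge2W_j/\kappa_j$, which gives $\kappa_{j^*}\le\kappa_j/2$ and proves the claim. The product $W_j\kappa_j$ always lies between $1/(nD)$ and $n^2$, and (a) follows.

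(b) The points of one aisle within distance $r$ of $x$ can be visited by a closed walk from $x$ of length at most $4r$. So all locations within distance $r$ can be visited by a closed walk of length at most $4Ar$, which we call an \emph{$r$-sweep}.

Let the phase run from $\tau_j$ to $\tau_{j'}$. Let $U$ be the weight of the locations within distance $R$ of $x$ that are served after $\tau_j$. Inserting an $R$-sweep at a time $\tau_l$ with $l<j$ changes the cost by at most $4ARW_l-U(\tau_j-\tau_l)$. This is nonnegative by optimality, so $U\le4AR\kappa_j$.

Now make the replacement described in the statement. We may assume that $S>0$. The locations served after the phase gain at least $S$. Those served in the phase have total weight at most $\varepsilon W_j$. Each of them loses at most $X$ or, if it is within distance $R$ of $x$, at most $\tau_{j'}-\tau_j$. By optimality and~\eqref{eq:phase},
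\[
(1-\varepsilon)W_jS\le\varepsilon W_jX+U(\tau_{j'}-\tau_j)\le\varepsilon W_j(X+4AR).
\]
Since $\varepsilon/(1-\varepsilon)\le1/(50A)$, this proves (b).
\done

\begin{lemma}\label{lem:visits}
An optimal walk visits each intersection $O(A^4\log(nD))$ times.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:visits}.}
By Lemma~\ref{lem:phases}(a), it suffices to show that a phase has $O(A^3)$ loops. We fix a phase and measure heights from the cross aisle through $x$.

Suppose that $\mu$ loops have a radius in $[r,2r]$. Replace them by a single $2r$-sweep. Lemma~\ref{lem:phases}(b) with $X=8Ar$ and $R=2r$ gives $2r\mu-8Ar<r$. Thus
\begin{equation}\label{eq:scale}
\text{at most $4A$ loops of the phase have a radius in $[r,2r]$.}
\end{equation}
In the same way, replacing one loop of radius $r$ by an $r$-sweep shows that its length is at most $5Ar$.

For a loop of radius $r$, call an aisle \emph{near} if its horizontal distance from $x$ is at most $r$. The loop consists of shortest paths between points of near aisles, so it stays between the leftmost and the rightmost near aisle. Call the loop \emph{tall} if all its near aisles are within horizontal distance $r/(8A)$ of $x$. If it is not tall, its radius lies in $[\delta,8A\delta]$, where $\delta>0$ is the horizontal distance from $x$ to some aisle. By~\eqref{eq:scale}, only $O(A^2\log(8A))$ loops are not tall.

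In each tall loop, choose a served location at maximum distance from $x$ and call it the \emph{tip}. The \emph{type} of the loop consists of its set of near aisles, the aisle of its tip, and the sign of the height of its tip. The possible sets of near aisles are nested, so there are at most $2A^2$ types. We show that each type has at most $9A$ loops.

Suppose that some type has more. By symmetry, assume that its tips have positive height. Let $L$ be a loop of this type with smallest radius $r$, and put $\omega=r/(8A)$. All loops of the type stay within horizontal distance $\omega$ of $x$, and the tip of $L$ has a height $h\in[r-\omega,r]$. By~\eqref{eq:scale}, at least $A+1$ loops of the type have a radius larger than $4r$. We call them \emph{large}. Their tips are higher than $3r$.

Each shortest path in $L$ has both ends within distance $r$ of $x$, and hence length at most $2r$. So $L$ never rises above height $2r$. Let $y$ be the largest height of a cross aisle in $[0,2r]$. Above $y$, the loop $L$ can only make return trips into aisles, starting from the cross aisle at height $y$. Two cases arise.

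\begin{itemize}
\item \emph{Case $y\ge r/2$.} For each near aisle $a$, let $d_a\ge0$ be the largest depth above $y$ that $L$ reaches in $a$. Flatten $L$ by projecting all its points of positive height onto the cross aisle through $x$. This saves at least $2\min(y,h)+2\sum_a d_a\ge r+2\sum_a d_a$.

Assign a different large loop to each near aisle $a$. This loop has a subwalk that goes from height $0$ to height $y$ and stays between these heights. Replace it by a subwalk with the same ends that moves horizontally to aisle $a$, climbs to height $y+d_a$, comes back to height $y$, and moves horizontally again. The length grows by at most $4\omega+2d_a$.

Every location served by $L$ or by a replaced subwalk is still visited, and is within distance $R=3r$ of $x$. The other locations are delayed by at most the total length of the new pieces, which is at most $5Ar+A(y+4\omega)\le8Ar$. The saving is at least $r-4A\omega=r/2$. But Lemma~\ref{lem:phases}(b) allows at most $2r/5$.

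\item \emph{Case $y<r/2$.} Let $a$ be the aisle of the tips. Delete the return trip in which $L$ serves its tip. This saves at least $2(h-y)\ge r-2\omega$. The locations served in this trip lie in aisle $a$, between the heights $y$ and $h$.

If some large loop reaches no cross aisle above $y$, it visits all these locations on the way to its own tip. Otherwise each large loop traverses a whole subaisle of the block just above $y$. Two of them traverse the same subaisle, and the later traversal serves nothing. Reroute this traversal through aisle $a$, at an extra length of at most $4\omega$.

In both situations all locations are still visited, and the saving is at least $r-6\omega\ge r/4$. But Lemma~\ref{lem:phases}(b), with $X=4\omega$ and $R=r$, allows less than $r/10$.
\end{itemize}

Both cases are impossible, so the phase has at most $18A^3$ tall loops.
\done

\paragraph{Proof of Theorem~\ref{thm:algo}.}
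List the depot first, and then the locations of $\mathcal V$ by nondecreasing height. A \emph{cut} separates a prefix of this list from the rest. A \emph{move} is the part of the optimal walk that leads to a service, starting from the previous service or from the depot. We first show that at most $b=O(A^5\log(nD))$ moves have their ends on different sides of a given cut.

Leave aside the first move. Choose a block whose range of heights contains the height of the last element of the prefix. A move across the cut has a point at this height. So it either meets one of the $2A$ intersections of the block, or lies in the interior of one of its subaisles. Lemma~\ref{lem:visits} bounds the number of moves of the first kind.

Each subaisle contains at most one move of the second kind. Indeed, consider the first one, and suppose that the picker last entered the subaisle from below. Then the move goes upwards, and all locations of the subaisle that belong to the prefix are served before its end. The case of an entry from above is symmetric. This proves the bound $b$.

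As in the formulation of \cite{picard}, we label each move by the weight that is still waiting. An \emph{arc} is a triple $(u,v,W)$ with $1\le W\le n$, and it costs $W\,d(u,v)$. Consider the sets of arcs with the following properties:
\begin{itemize}
\item the depot has no incoming arc and one outgoing arc, with label $n$;
\item each $v\in\mathcal V$ has one incoming arc, with a label $W\ge w_v$; it has one outgoing arc, with label $W-w_v$, if $W>w_v$, and none otherwise.
\end{itemize}
Labels decrease strictly along arcs, so there is no cycle. These sets therefore correspond exactly to the sequences of $\mathcal V$, and the costs agree.

The properties can be checked one element of the list at a time, if we remember the arcs across the current cut. We only need states with at most $b$ such arcs. There are $n^{O(b)}$ of them, and a shortest path computation over these states gives the first claim. A nondeterministic machine can instead guess the arcs of each element when it is reached, and store only the current state and the accumulated cost. For fixed $A$ and a unary input of length $\nu$, this takes polynomial time and space $O(b\log\nu)=O(\log^2\nu)$.
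\done

\paragraph{Track systems.}
We now turn to hardness. Let $z_1,\dots,z_N$ be binary variables. A \emph{track} consists of integers $u_1,\dots,u_N$ and of equations on the prefix sums that they define,
\[
E_t(z):=\sum_{a\le a_t}u_az_a-\beta_t=0\qquad(t=1,\dots,\ell),
\]
where $a_1<\dots<a_\ell=N$ and the $\beta_t$ are integers. A \emph{track system} is a collection of tracks on the same ordered variables. It is solvable if some $z\in\{0,1\}^N$ satisfies all equations of all tracks.

\begin{lemma}\label{lem:tracks}
Fix a language in \NSC. From an input of length $\nu$, one can compute in logarithmic space a track system that is solvable if and only if the input is in the language. The system has $O(\log\nu)$ tracks, and $N$ and the absolute values of all its numbers are at most $\nu^{O(1)}$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:tracks}.}
Take a machine for the language that has one work tape and idles once it has accepted. Split the tape into $O(\log\nu)$ segments of $\lceil\log\nu\rceil$ cells. The \emph{state} of a segment is its content, together with the control state and both head positions if the work head is in the segment. A \emph{message} on the border between two segments says either that the work head does not cross it in the current step, or that it crosses with a given direction, control state and input position. States and messages are encoded by integers of $O(\log\nu)$ bits.

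A \emph{tile} describes one segment during one step, by its old state, its new state and the messages on its two borders. A tile is permitted in three situations: the head is absent and nothing happens; the head is absent and enters as announced by one message; or the head is present and makes a legal move, sending a message exactly when it leaves. We further require that old states in the first step are initial, that the head never crosses the two outer borders, and that a new state containing the head in the last step is accepting. By induction on the steps, accepting computations correspond to choices of one permitted tile per segment and step that agree on all shared states and messages.

Introduce one variable for each step, segment and permitted tile, and order the variables by step. For each segment, we use four families of linear equations:
\begin{itemize}
\item exactly one tile is chosen in each step;
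\item in each step, the message agrees with that of the next segment, if there is one;
\item the new state in each odd step is the old state in the following step;
\item the same holds for each even step.
\end{itemize}
Within one family, successive equations involve successive disjoint intervals of variables. By adding zero coefficients, we may assume that these intervals cover all variables. Replacing the $t$-th equation by the sum of the first $t$ equations turns the family into an equivalent track.
\done

\paragraph{The instance.}
Take a system given by Lemma~\ref{lem:tracks}, with tracks numbered $0,\dots,k-1$. We first build an instance with two aisles, numbered $0$ and $1$, at distance $1$, and with a cross aisle at every integer height. Its weighted locations are called \emph{clusters}. A move between clusters of different aisles is a \emph{switch}.

The idea is as follows. Heavy clusters far away make the picker cross a central part of the warehouse $O(k)$ times. In this part, each variable offers two routes whose costs agree in the leading terms. The two routes make different numbers of switches and leave different weights waiting. A switch delays all waiting items, so the next term of the cost is quadratic in $z$. We arrange for it to be a sum of squares that vanishes exactly on the solutions of the system.

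Let $q=6k+2$. For $1\le i\le q$, put
\[
\sigma_i=16^{2q-i},\qquad H_i=2^{i+1}\sigma_i ,
\]
and let $H_{q+1}=0$. Then $H_i=8H_{i+1}$ for $i<q$. For track $j$, let $m_a$ be the number of indices $t$ with $a_t\ge a$, and let $u'_a=(m_a+1)u_a$. Define
\begin{equation}\label{eq:p}
p_{6j+2,a}=u'_a,\qquad p_{6j+3,a}=-2u'_a,\qquad p_{6j+5,a}=u_a,\qquad p_{6j+6,a}=-u'_a ,
\end{equation}
and let all other numbers $p_{ia}$ be zero.

The central part is called the \emph{core}. We describe it as a word of clusters, read from bottom to top. Each core cluster $v$ is either a \emph{guard}, written $g$, or a \emph{choice cluster}, written $c$. It has an aisle, written as a superscript, a \emph{level} in $\{1,\dots,q\}$, and a \emph{size} $s(v)$. Every guard of level $i$ has size $3\sigma_i$. There are three kinds of \emph{gadgets}.

\begin{itemize}
\item A \emph{probe} of level $i$ with base $\alpha\in\{0,1\}$ is the word
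\[
g^{\alpha}\;c^{1-\alpha}\;c^{\alpha}\;c^{1-\alpha}\;g^{\alpha}.
\]
Its five clusters have level $i$, and its choice clusters have sizes $\frac32\sigma_i$, $\sigma_i$, $\frac32\sigma_i$. Variable $a$ has $|p_{ia}|$ probes of level $i$. Their base is $i\bmod2$ if $p_{ia}>0$, and $(i+1)\bmod2$ if $p_{ia}<0$. All probes have level at most $q-2$.

\item For $1\le i\le q-1$, the \emph{link} of level $i$ of variable $a$ is the word
\[
\Lambda_{ia}=g^0\;c^1\;\bigl[\,\Lambda_{i-1,a}\text{, then the probes of level $i-1$ of $a$}\,\bigr]\;c^0\;g^1 .
\]
The bracket is empty for $i=1$. The four displayed clusters have level $i$, and the two choice clusters have size $\sigma_i$. The gadgets of level $i-1$ in the bracket are the \emph{children} of the link.

\item The \emph{frame} of variable $a$ is the gadget $g^0\,\Lambda_{q-1,a}\,g^1$ of level $q$, with two guards of level $q$.
\end{itemize}

Concatenate the frames of the variables $1,\dots,N$. Then \emph{shield} the word: for $i=q-1,q-2,\dots,1$ in turn, take every cluster of level greater than $i$, including the guards added so far, and insert a guard of level $i$ in the other aisle immediately before it and immediately after it. The frame of variable $a$, with the guards added to it, is called \emph{word} $a$. Place the clusters of the core, in order, at the heights $2,4,\dots,Y$.

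Let $T\ge Y$ be an integer to be fixed later. For $1\le i\le q$, add a cluster called \emph{anchor} $i$ in aisle $0$ at height $(-1)^{i+1}2^iT$, with weight $T^2(H_i-H_{i+1})$. The picker starts in aisle $1$ at height $-T$, a point that we call anchor $0$. A core cluster $v$ has weight $Ts(v)+\eta(v)$. The integers $\eta(v)\ge0$ will also be fixed later, independently of $T$.

Each distance is an affine function of $T$. The cost of a sequence $\pi$ is therefore
\begin{equation}\label{eq:poly}
C_3(\pi)\,T^3+C_2(\pi)\,T^2+C_1(\pi)\,T+C_0(\pi),
\end{equation}
with integer coefficients that do not depend on $T$. Moreover, $C_3$ and $C_2$ do not depend on $\eta$.

When the anchors are served in the order $1,\dots,q$, \emph{pass} $i$ is the part of the sequence from anchor $i-1$ to anchor $i$, and pass $q+1$ is what follows anchor $q$. Odd passes go up and even passes go down. A pass is \emph{monotone} if it serves its clusters in the order of their heights along its direction.

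For $z\in\{0,1\}^N$, let $\pi_z$ be the following sequence. It serves the anchors in order, and its passes are monotone. It serves each guard of level $i$ in pass $i$. It serves a choice cluster of level $i$ of word $a$ in pass $i$ if the cluster lies in aisle $(z_a+i)\bmod2$, and in pass $i+1$ otherwise.

\begin{lemma}\label{lem:canonical}
The sequences that minimize $(C_3,C_2)$ lexicographically are exactly the sequences $\pi_z$ with $z\in\{0,1\}^N$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:canonical}.}
Let $\pi$ be a minimizer. We proceed in five steps.

\emph{1. The anchors are served in order.} The coefficient $C_3$ is the cost of $\pi$ on a line where anchor $i$ lies at $(-1)^{i+1}2^i$ with weight $H_i-H_{i+1}$, and the core lies at $0$ with no weight. Measure time from the service of anchor $i-1$. If the anchors $i,\dots,q$ follow in order, they cost
\[
\sum_{l=i}^{q}\tfrac32\,2^lH_l<2\cdot2^iH_i ,
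\]
whenever the core clusters are served. If $i$ is the first anchor that is preceded by a later one, it is reached at time $\frac92\,2^i$ at the earliest. It then costs at least $\frac92\cdot\frac78\cdot2^iH_i$ on its own, which is more. So $C_3$ is minimal exactly when the anchors are in order.

For such a sequence, let $e_i$ be the length of pass $i$ minus the difference in height between its anchors. Let $i(v)$ be the pass that serves the core cluster $v$. The latency of $v$ is $T\,t_{i(v)}+\lambda(v)$, where $t_i=2^{i+1}-3$ and $\lambda(v)$ does not depend on $T$. Hence
\begin{equation}\label{eq:coeff}
C_2=\sum_{i=1}^{q}H_ie_i+\sum_v s(v)\,t_{i(v)},\qquad
C_1=\sum_v s(v)\lambda(v)+\sum_v\eta(v)\,t_{i(v)} .
\end{equation}
Note that $\sigma_i(t_{i+1}-t_i)=H_i$ and $\sigma_it_i<H_i$.

\emph{2. The passes $1,\dots,q$ are monotone.} Sort the points of a pass by height. Each gap between two consecutive points is crossed an odd number of times. Call the gap bad if it is crossed at least three times. A pass that is not monotone has a bad gap, and each bad gap adds at least $4$ to its vertical length. If neither a gap nor a neighbouring gap is bad, the pass moves directly between the two points that delimit the gap. So the monotone order has at most three new moves per bad gap, each of horizontal length at most $1$, and it is strictly shorter.

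It follows that $e_i$ is the number of switches in pass $i$. Adding a cluster to a monotone pass creates at most two more switches, and removing one never increases their number.

\emph{3. No cluster is late.} Suppose that a guard of level $i$ is served after pass $i$. Moving it to pass $i$ changes $C_2$ by at most $2H_i-3H_i<0$. Suppose that a choice cluster of level $i$ is served after pass $i+1$. Moving it to pass $i+1$ changes $C_2$ by at most
\[
2H_{i+1}-\sigma_i(t_{i+2}-t_{i+1})=2H_{i+1}-2H_i<0 .
\]
Both situations are therefore excluded. In particular, pass $q+1$ is empty.

\emph{4. No cluster is early.} Otherwise, let $j$ be the first pass that serves a cluster $v$ of some level $i>j$. The two guards of level $j$ that shield $v$ are served in pass $j$, by Step~3 and the choice of $j$. Apart from $v$, only guards of level less than $j$ lie between them, and these are served earlier. Removing $v$ from pass $j$ thus saves two switches. Moving $v$ to pass $i$ changes $C_2$ by at most $-2H_j+2H_i+3\sigma_it_i$. This is negative because $H_j\ge8H_i$.

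\emph{5. The gadgets agree.} We now know that pass $i$ serves all guards of level $i$, some choice clusters of level $i$, the choice clusters of level $i-1$ left by pass $i-1$, and nothing else. These choice clusters all lie inside gadgets of level $i$, and no guard of level $i$ lies strictly inside such a gadget.

Define the \emph{score} of a gadget of level $i$ as the number of switches of pass $i$ between its two guards, minus the total size of its choice clusters of level $i$ served in pass $i$, measured in units of $\sigma_i$. By~\eqref{eq:coeff}, $C_2$ is a constant plus the sum of the scores, where a score of level $i$ is multiplied by $H_i$. We bound each score separately.

The score of a probe depends only on the choice clusters that pass $i$ serves in it:
\begin{center}
\begin{tabular}{lcccccc}
\toprule
served & none & middle & one outer & middle, one outer & both outer & all\\
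\midrule
score & $0$ & $-1$ & $1/2$ & $-1/2$ & $-1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
So the minimum is attained exactly when the pass serves all choice clusters of one aisle and none of the other.

In a link the number of switches is odd. With three or more, the score is at least $1$. With one switch, all clusters served in aisle $0$ lie below all clusters served in aisle $1$, so $c^1$ and $c^0$ are not both served. The score is therefore at least $0$. It equals $0$ if and only if exactly one of $c^1,c^0$ is served and all clusters left by the children lie in the same aisle as that one.

The score of a frame is at least $1$, with equality if its link leaves a single cluster.

Every $\pi_z$ attains all these minima, so $\pi$ must attain them too. Then each link and each probe selects one aisle and leaves a nonempty set of clusters in the other. Each child selects the aisle opposite to that of its parent. Thus $\pi=\pi_z$ for some $z$, and every $\pi_z$ is a minimizer.
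\done

Let $F(z)$ be the value of $\sum_v s(v)\lambda(v)$ for the sequence $\pi_z$. For track $j$, put $E'=E_1+\dots+E_{\ell-1}+2E_\ell$ and
\[
G_j(z)=2\sigma_{6j+5}\sum_{t=1}^{\ell}E_t(z)^2+\Bigl(\tfrac32\sigma_{6j+2}-\tfrac18\sigma_{6j+5}\Bigr)E'(z)^2 .
\]
Let $G=\sum_jG_j$. Both coefficients are positive integers. So $G(z)=0$ if $z$ solves the track system, and $G(z)\ge1$ otherwise.

\begin{lemma}\label{lem:quadratic}
There are multiples $f_0,f_1,\dots,f_N$ of $2^q$ such that, for all $z\in\{0,1\}^N$,
\[
F(z)=G(z)+f_0+\sum_{a=1}^{N}f_az_a .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:quadratic}.}
In $\pi_z$, the number $\lambda(v)$ counts the switches made before $v$ is served, plus or minus the height of $v$ according to the direction of its pass. The height term depends on a single variable, so these terms contribute an affine function of $z$. The rest of $F$ is the sum, over all switches, of the total size of the core clusters that are waiting when the switch is made.

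Let $n_{ia}(z_a)$ be the number of switches of pass $i$ between two clusters of word $a$. Let $r_{ia}(z_a)$ be the total size of the clusters of word $a$ that are waiting after pass $i$; for $i=0$ this is a constant. Links and frames make one switch in either state, and a link of level $i$ always leaves the size $\sigma_i$. A probe of level $i$ either makes no switch and leaves $3\sigma_i$, or makes two switches and leaves $\sigma_i$. By the choice of the bases,
\begin{equation}\label{eq:diff}
n_{ia}(1)-n_{ia}(0)=2p_{ia},\qquad r_{ia}(1)-r_{ia}(0)=-2\sigma_ip_{ia}.
\end{equation}

The first and the last cluster that a pass serves in a word are guards that do not depend on $z$. So the switches that are not inside a word are fixed, and they contribute an affine function. The same is true of the delay that the switches inside a word cause to that word.

It remains to consider the delay that the switches of pass $i$ in word $a$ cause to another word $b$. It equals $n_{ia}r_{ib}$ if the pass meets $b$ before $a$, and $n_{ia}r_{i-1,b}$ otherwise. Hence $F$ has degree at most two. By~\eqref{eq:diff}, the coefficient of $z_az_b$ for $a<b$ is
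\[
-4\sum_{i}\sigma_i\,p_{ia}p_{ib}\;-\;4\sum_{i\text{ odd}}\sigma_i\,p_{ia}p_{i+1,b}\;-\;4\sum_{i\text{ even}}\sigma_i\,p_{i+1,a}p_{ib}.
\]
We substitute~\eqref{eq:p} and use $\sigma_{i+1}=\sigma_i/16$. The levels $6j+1$ and $6j+4$ have no probes, so the remaining pairs of levels do not interact. The levels $6j+2$ and $6j+3$ contribute
\[
-4\sigma_{6j+2}\bigl(1-2+\tfrac{4}{16}\bigr)u'_au'_b=3\sigma_{6j+2}\,u'_au'_b .
\]
The levels $6j+5$ and $6j+6$ contribute
\[
-4\sigma_{6j+5}\bigl(u_au_b-u_au'_b+\tfrac1{16}u'_au'_b\bigr)=4\sigma_{6j+5}\,u_au_bm_b-\tfrac14\sigma_{6j+5}\,u'_au'_b .
\]
On the other hand, the coefficient of $z_az_b$ is $2u_au_bm_b$ in $\sum_tE_t^2$, and $2u'_au'_b$ in $E'^2$. So the two contributions add up to the coefficient of $z_az_b$ in $G_j$. Therefore $F-G$ is affine on $\{0,1\}^N$.

Finally, all sizes and both coefficients of each $G_j$ are multiples of $2^q$. So are the values of $F-G$, and hence its coefficients.
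\done

\paragraph{Proof of Theorem~\ref{thm:main}.}
Membership follows from Theorem~\ref{thm:algo}. For hardness, fix a language in \NSC\ and build the instance above from an input of length $\nu$.

We first choose $\eta$ so as to cancel the linear terms in Lemma~\ref{lem:quadratic}. Of the two choice clusters of level $q-1$ in word $a$, exactly one is left to pass $q$. Give $\eta=\max(f_a,0)/2^q$ to the one that is left when $z_a=0$, and $\eta=\max(-f_a,0)/2^q$ to the one that is left when $z_a=1$. Put $\eta=0$ elsewhere. Since $t_q-t_{q-1}=2^q$, equation~\eqref{eq:coeff} gives
\[
C_1(\pi_z)=G(z)+C_1^*,\qquad\text{where } C_1^*=C_1(\pi_0)-G(0).
\]

We have $q=O(\log\nu)$, and shielding multiplies the number of clusters by at most $3^q$. So the number of clusters and all numbers defined without reference to $T$ are polynomial in $\nu$. Let $M\ge Y$ be a polynomially bounded integer that bounds $|C_1^*|$ and the absolute values of all coefficients in~\eqref{eq:poly}, for all sequences. Put $T=3M$ and
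\[
\Theta=C_3(\pi_0)\,T^3+C_2(\pi_0)\,T^2+C_1^*\,T+M .
\]
Two polynomials with integer coefficients in $[-M,M]$ compare at $T$ as their coefficient vectors compare lexicographically. By Lemma~\ref{lem:canonical}, a sequence has cost at most $\Theta$ if and only if it is some $\pi_z$ with $G(z)=0$. Such a sequence exists if and only if the input is in the language.

Next we move the depot to the first cross aisle. Let the warehouse extend from height $-2^{q+1}T$ to height $2^{q+1}T$, and put the depot at the bottom of aisle $1$. Let $d_0$ be its distance to anchor $0$, and let $n_0$ be the total weight so far. Give anchor $0$ the weight $\Omega=\Theta+n_0d_0+1$, and use the threshold $\Theta'=\Theta+(n_0+\Omega)d_0$. No other cluster lies on a shortest path from the depot to anchor $0$. A sequence that does not begin with anchor $0$ therefore costs at least $\Omega(d_0+1)>\Theta'$, and the answer is unchanged.

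Now we remove the weights. Let $n$ be the total weight. Multiply all coordinates by $Z=10n^3$, put a cross aisle at every even height, and put one storage position in the middle of each subaisle. This layout is conventional. A cluster of weight $w$ is equivalent to $w$ items of weight one at the same point. Move these items to the first $w$ storage positions above that point. They now occupy distinct locations, and each has moved by at most $2n$. The cost of any sequence changes by at most $4n^3$, so the threshold $Z\Theta'+4n^3$ gives the same answer. For $A>2$, add empty aisles on one side, which changes no distance.

Finally, the reduction runs in logarithmic space. A core cluster is identified by a cluster of the unshielded word and by at most $q$ ternary digits that record the shielding. This takes $O(\log\nu)$ bits. The numbers $f_a$ are obtained by evaluating $F-G$ at the origin and at the unit vectors. The construction thus consists of a fixed number of stages, each of which enumerates and compares such identifiers and does arithmetic on polynomially bounded integers.
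\done

In the reduction, each additional pass multiplies the size of the instance by a constant, so only logarithmically many passes are available. Lemma~\ref{lem:visits} shows that no other construction with a fixed number of aisles can force more.

\section{Complexity results for related problems}\label{sec:additional}

We now express Theorem~\ref{thm:main} in terms of more familiar assumptions, and apply it to two other problems.

\paragraph{Polynomial algorithms and strong NP-hardness}
Consider the Clique problem for a graph $\mathcal G$ and an integer $k$, with the input padded by $2^k$ symbols. A machine can guess and store $k$ vertices, so the padded problem is in \NSC. If it is in P, then Clique can be solved in time $2^{O(k)}|\mathcal G|^{O(1)}$, and $\mathrm{FPT}=\mathrm{W}[1]$. Together with Theorems~\ref{thm:main} and~\ref{thm:algo}, this gives the following.

\begin{corollary}
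For every fixed $A\ge2$, the unary LPRP with $A$ aisles has no polynomial algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$. The LPRP with $A$ aisles is not strongly NP-hard unless every problem in NP has a quasi-polynomial algorithm.
\end{corollary}

\paragraph{The rectilinear TRP on parallel lines}
With a cross aisle at every integer height, the warehouse distance between locations is the rectilinear distance. Theorem~\ref{thm:algo} allows any intersection as the depot. Before its weights are removed, our hard instance lies on a grid with unit edge lengths, and the removal of the weights works unchanged for the rectilinear distance.

\begin{corollary}
For every fixed $A\ge2$, the decision versions of the following problems are \NSC-complete when all numbers are written in unary:
\begin{itemize}
\item the TRP with unit weights and rectilinear distances, for integer points on $A$ vertical lines;
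\item the TRP with nonnegative integer vertex weights on rectangular grid graphs with $A$ columns and unit edge lengths.
\end{itemize}
\end{corollary}

\paragraph{Picker routing with load-dependent costs}
In this variant the picker makes a closed tour with a cart of integer weight $w_0\ge0$. The cost of a move is its length times the weight of the cart and of the items in it. When the tour is reversed, its cost becomes the weighted latency plus $w_0$ times its length. The case $w_0=0$ is therefore the LPRP, which gives hardness.

For $w_0>0$, count $w_0$ in $n$ and in each $W_j$, as a weight that is served only at the end of the closed walk. The changes made in Lemmas~\ref{lem:phases} and~\ref{lem:visits} preserve the end point of the walk, so both proofs still apply. In the proof of Theorem~\ref{thm:algo}, add a copy of the depot with weight $w_0$ and no outgoing arc. This adds at most one arc across each cut.

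\begin{corollary}
For every fixed $A\ge2$, the decision version of picker routing with load-dependent costs in warehouses with $A$ aisles is \NSC-complete when all numbers are written in unary.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For unary data, we have determined the complexity of minimum-latency picker routing for every fixed number of aisles. The problem is polynomial with one aisle and \NSC-complete with two or more. The sweep that solves the PRP in narrow layouts can thus be adapted to latency and to load-dependent costs, at a quasi-polynomial price. No exact method avoids a superpolynomial price unless $\mathrm{FPT}=\mathrm{W}[1]$. These are worst-case statements: the hard instances are very large, and we have not tried to optimize the factor $A^5$ in the exponent of the algorithm.

Our results do not classify the problem when distances or weights are written in binary, and they do not cover Euclidean distances. In particular, it remains open whether the Euclidean TRP on two parallel lines behaves in the same way.

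\end{document}
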